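# Minimax rates and constants for bispectrum estimation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the quadratic risk of estimating the bispectrum of a zero-mean stationary signal from $T$ samples, when the cumulants of all orders are summable with uniform factorial bounds. Touati and Pesquet gave the bound $(\log T/T)^{m/(m+1)}$ for wavelet thresholding on Sobolev balls.

We determine the minimax rate on every Sobolev or Besov ball of smoothness $s>0$ and integrability $1\le p\le\infty$, except for $s=p=1$, where a factor $\sqrt{\log T}$ remains. Apart from this case the rate is $T^{-s/(s+1)}$ for $s\ge1$, and two other regimes appear for $s<1$. One wavelet estimator, which uses the cumulant bounds but not the ball, attains all these rates.

For Sobolev balls of order $m\ge2$ with $1\le p<\infty$, we also find the exact asymptotic constant of the minimax risk. It is given by a variational formula and is attained by a second, non-adaptive estimator.

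## 1 Introduction

The bispectrum is the simplest spectral quantity that can reveal a departure from Gaussianity. It is usually estimated by smoothing the biperiodogram [2], and flat-top windows reduce the bias of this method [3]. A single bandwidth, however, cannot suit both sharp peaks and flat regions.

Following work on second-order spectra [4, 5], Touati and Pesquet [1] proposed wavelet thresholding. Under a condition on all cumulants, they stated the risk bound $O((\log T/T)^{m/(m+1)})$ on the Sobolev balls $W_{m,p}(C)$ and outlined a proof. They assessed optimality by comparison with Gaussian regression, without a lower bound for the signal model.

More recently, Tang, Zhang, Han and Wu [6] obtained minimax rates for bandable cumulant tensors, in spectral norm and from independent copies, and applied their tapering to the bispectrum. Exact constants are classical in Gaussian white noise for ellipsoids [7] and for Besov bodies [8]. For $p\ne2$, the ball $W_{m,p}(C)$ is of neither type.

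We keep the cumulant condition of [1] and improve its theorem in three ways.

* We remove the logarithm adaptively and prove a matching lower bound, for all $s\ge1$ and $1\le p\le\infty$ except $s=p=1$.
* We find the minimax rate for $0<s<1$. It is faster than the regression formula $T^{-s/(s+1)}$.
* For $m\ge2$ and $1\le p<\infty$, we identify the limit of the normalized minimax risk over $W_{m,p}(C)$.

Section 2 gives the hypotheses and defines the estimator. Section 3 establishes the rates, and Section 4 the exact constant. Section 5 contains an example and lists the cases left open.

## 2 Hypotheses and Notations

We observe $X_1,\dots,X_T$. Put $r(t)=EX_0X_t$ and $c(u)=EX_0X_{u_1}X_{u_2}$. Let $f$ be the spectral density, normalized by $\int_0^1f=r(0)$. The bispectrum is
$$g=\sum_{u\in\mathbf Z^2}c(u)e_u,\qquad e_u(\lambda)=e^{-2i\pi u\cdot\lambda},\quad\lambda\in\mathbf T^2=\mathbf R^2/\mathbf Z^2 .$$

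**Assumption 1.** *The signal is real, zero-mean and strictly stationary. For fixed $K>0$, $\gamma\ge0$ and all $k\ge2$,*
$$\sum_{u\in\mathbf Z^{k-1}}|\mathrm{cum}(X_0,X_{u_1},\dots,X_{u_{k-1}})|\le K_k:=K^k(k!)^{1+\gamma}.$$

This is the assumption of [1], with the constant taken independent of the order. It gives $f\le K_2$ and $\|g\|_\infty\le\|c\|_1\le K_3$.

Let $\mathcal F$ be either a ball of radius $C$ in the periodic Besov space $B^s_{p,q}$, with $1\le p,q\le\infty$, or the Sobolev ball
$$W_{m,p}(C)=\{\|g\|_p+\|\partial_1^mg\|_p+\|\partial_2^mg\|_p\le C\},$$
in which case $s=m$ is an integer. Fix $0<B\le K_2$. Let $\mathcal P$ be the set of signals satisfying Assumption 1, $g\in\mathcal F$ and $f\le B$. For $B=K_2$ the last condition is void. The minimax risk is
$$R_T=\inf_{\hat g}\sup_{\mathcal P}E\|\hat g-g\|_2^2 .$$
Throughout, $T$ is large, and implicit constants are uniform over $\mathcal P$.

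The function $g$ is invariant under permutations of $(\lambda_1,\lambda_2,-\lambda_1-\lambda_2)$, and $g(-\lambda)=\overline{g(\lambda)}$. These twelve symmetries map the open triangle with vertices $(0,0)$, $(\frac12,0)$, $(\frac13,\frac13)$ onto twelve disjoint *fundamental triangles*. They cover the torus up to a null set and miss the lines $\lambda_1=0$, $\lambda_2=0$ and $\lambda_1+\lambda_2=0$. On lags, the permutations act by reordering $(0,u_1,u_2)$.

We use the periodized separable Meyer basis [9]. It consists of the constant $1$ and the functions $\psi^o_{j,k}$, with $j\ge0$, $o\in\{1,2,3\}$ and $k\in(\mathbf Z/2^j\mathbf Z)^2$. They satisfy
$$\int e_u\psi^o_{j,k}=2^{-j}\hat\psi^o(2^{-j}u)\,e_u(2^{-j}k),\qquad|\hat\psi^o|\le\mathbf 1_{[-4/3,4/3]^2}.$$
Write $\tilde p=\min(p,2)$ and $s'=s+1-2/\tilde p$. The ball $\mathcal F$ lies between a ball of $B^s_{p,1}$ and a ball of $B^s_{p,\infty}$. Hence the level-$j$ coefficients $\alpha_j$ of $g\in\mathcal F$ satisfy
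$$\|\alpha_j\|_{\tilde p}\lesssim2^{-js'}.\tag{1}$$
Conversely, a trigonometric polynomial $\Theta$ of degree $O(M)$ belongs to $\mathcal F$ when $M^s\|\Theta\|_p$ is small enough.

Let $d(u)$ be the diameter of $\{0,u_1,u_2\}$. For $d(u)\le T/2$, let $\hat c(u)$ be the average of the $T-d(u)$ observed products $X_tX_{t+u_1}X_{t+u_2}$. The empirical coefficients $\tilde\alpha^o_{j,k}$ are those of $\sum_{d(u)\le T/2}\hat c(u)e_u$. The estimator has one tuning constant $\Lambda$ and is built in two steps.

**Thresholding.** Keep the constant coefficient and discard the levels with $2^j>\sqrt T$. Split each remaining level and orientation into $M=2^j$ *diagonals*, on which $k_2-k_1$ is constant modulo $M$. On each diagonal, keep the coefficients in a set $\hat I$ minimizing
$$\sum_{k\notin I}|\tilde\alpha_k|^2+\frac\Lambda T\,\mathrm{pen}(|I|),\qquad\mathrm{pen}(x)=x\log\frac{eM}x,\quad\mathrm{pen}(0)=0.$$
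This is hard thresholding with the penalty of Birgé and Massart [10]. Call the result $\hat g^W$.

**Projection.** Let $\hat g_T$ be the $L^2$ projection of $\hat g^W$ onto the convex set
$$\mathcal C=\Big\{\sum_{d(u)\le T/2}b(u)e_u:\ \|b\|_1\le K_3,\ \ \|b-\hat c\|_\infty\le\Lambda\sqrt{\log T/T}\Big\}.$$
Set $\hat g_T=0$ if $\mathcal C$ is empty.

## 3 The minimaxity of the estimator

**Theorem 1.** *Let $\Lambda$ be large enough, depending only on $(K,\gamma)$. Let $s>0$, $1\le p\le\infty$ and $(s,p)\ne(1,1)$. Then*
$$R_T\asymp\sup_{\mathcal P}E\|\hat g_T-g\|_2^2\asymp\begin{cases}T^{-s/(s+1)},&s\ge1,\\ (\log T/T)^{1/2},&1/(2\tilde p)\le s<1,\\ T^{-s\tilde p},&0<s<1/(2\tilde p).\end{cases}$$
*For $s=p=1$, both quantities lie between constant multiples of $T^{-1/2}$ and $(\log T/T)^{1/2}$.*

The second regime comes from the bound $\|c\|_1\le K_3$, as in the theory of $\ell_1$ balls [11]. The third comes from lags longer than the sample.

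### 3.1 The empirical coefficients

For an array $a$ supported in $\{d(u)\le T/2\}$, put
$$S(a)=\sqrt T\sum_ua(u)\big(\hat c(u)-c(u)\big).$$
Let $\bar a$ be the average of $a$ over the six reorderings. Let $\|a\|_*$ be the largest sum of $|a|$ along a line on which $u_1$, $u_2$ or $u_1-u_2$ is constant. For real $a$, define on $\{1,\dots,T\}^3$ the tensor
$$\mathbf a(t,t+u_1,t+u_2)=\frac{\sqrt T\,\bar a(u)}{T-d(u)}.$$
With $R=(r(t-t'))_{t,t'\le T}$, set
$$V_r(a)=6\langle\mathbf a,R^{\otimes3}\mathbf a\rangle,$$
$$\ell(a)=\sqrt T\sum_ua(u)\big[r(u_1-u_2)\bar X_{u,0}+r(u_2)\bar X_{u,1}+r(u_1)\bar X_{u,2}\big].$$
Here $\bar X_{u,0},\bar X_{u,1},\bar X_{u,2}$ are the averages of $X_t,X_{t+u_1},X_{t+u_2}$ over the times used in $\hat c(u)$.

**Lemma 1.** *Let $a$ be real and supported in a square of $M\times M$ lags, with $\|a\|_\infty\le A/M$. Then, with $C_1=C_1(K,\gamma)$,*
$$|\mathrm{cum}_kS(a)|\le(C_1A)^k(k!)^{3+3\gamma}(M/T)^{k/2-1}\quad(k\ge2),\tag{2}$$
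$$\mathrm{Var}\,S(a)=V_r(a)+E\ell(a)^2+O(A^2/M).\tag{3}$$
*Moreover,*
$$V_r(a)\le6\|f\|_\infty^3\sum_u\frac{T\,\bar a(u)^2}{T-d(u)},\qquad E\ell(a)^2\lesssim\|a\|_*^2.\tag{4}$$

*Proof.* By the Leonov–Shiryaev formula [12, Theorem 2.3.2], a joint cumulant of $k$ triple products is a sum over the indecomposable partitions of a $k\times3$ table. Each term is the product of the cumulants of the blocks. Singletons contribute zero, so we may assume that there are $\beta\le3k/2$ blocks.

Fix the time differences inside each block. Order the blocks so that each one after the first shares a row with an earlier one. The first has at most $T$ positions, and each later one at most $2M$. Summing over the differences, the partition contributes at most
$$\Big(\frac{2A}{M\sqrt T}\Big)^k\,T\,(2M)^{\beta-1}\prod_{\text{blocks }J}K_{|J|}.$$
The sum of $\prod|J|!$ over all partitions is at most $2^{3k}(3k)!$. Also $\prod|J|!\le(3k)!\le27^k(k!)^3$. This proves (2).

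For $k=2$, the partitions with at most two blocks contribute $O(A^2/M)$. The others are pairings. The six with three pairs across the rows give $V_r(a)$, and the nine with one such pair give $E\ell(a)^2$. Finally, (4) follows from $\|R\|\le\|f\|_\infty$, $\|r\|_1\le K_2$ and $E\bar X_{u,i}^2\le2K_2/T$. ∎

**Lemma 2.** *Let $a$ be complex, with support and size as in Lemma 1. Suppose that $M\le4\sqrt T$, $A\le\log T$, and that $\|a\|_2$, $\|a\|_*$ and $A^2/M$ are at most $8$. Then, with $C_2=C_2(K,\gamma)$ and $2\le y\le\log^3T$,*
$$\|S(a)\|_{L^y}\le C_2\sqrt y,\qquad\Pr\big(|S(a)|>eC_2\sqrt y\big)\le e^{-y}.$$

*Proof.* We may take $a$ real. By (3) and (4), the variance is at most a constant $C_3\ge1$. Let $\nu\le\log^3T+2$ be even. For $3\le k\le\nu$ we have $k\le3(k-2)$, so (2) gives
$$|\mathrm{cum}_kS(a)|\le\big((\log T)^{O(1)}T^{-1/4}\big)^{k-2}\le\nu^{-(k-2)}.$$
There are at most $\beta^\nu/\beta!$ partitions of $\nu$ points into $\beta$ blocks. Hence
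$$ES(a)^\nu\le\sum_{\beta\le\nu/2}\frac{\beta^\nu}{\beta!}C_3^\beta\nu^{-(\nu-2\beta)}\le\sum_{\beta\le\nu/2}(eC_3\beta)^\beta .$$
This is the moment bound, and Markov's inequality gives the tail bound. ∎

The term $\ell(a)$ can correlate the coefficients strongly along the lines $\lambda_1=0$, $\lambda_2=0$ and $\lambda_1+\lambda_2=0$. Our diagonals cross these lines transversally, which makes the next lemma possible.

**Lemma 3.** *On a diagonal of length $M=2^j\le\sqrt T$, the thresholded vector $\hat\alpha$ satisfies*
$$E\|\hat\alpha-\alpha\|_2^2\lesssim\min_I\Big\{\sum_{k\notin I}|\alpha_k|^2+\frac{\mathrm{pen}(|I|)}T\Big\}+\frac1{TM^2}.$$

*Proof.* Put $\xi=\sqrt T(\tilde\alpha-\alpha)$. Let $w$ be a complex unit vector with at most $j+1$ nonzero entries. Then $\sum w_k\xi_k=S(a)$, where $\|a\|_2=1$ and
$$|a(u)|\le\frac1M\Big|\sum_kw_ke^{-2i\pi k_1(u_1+u_2)/M}\Big|\,\mathbf 1_{[-4M/3,\,4M/3]^2}(u).$$
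On each line in the definition of $\|a\|_*$, the sum $u_1+u_2$ takes each residue modulo $M$ at most eight times within this square. The Cauchy–Schwarz and Parseval relations give $\|a\|_*\le8$. Thus Lemma 2 applies, with side $4M$ and $A=4\sqrt{j+1}$.

Let $|\xi|_{(i)}$ be the $i$-th largest modulus. Put $l=\min(i,j+1)$ and $y=l\log(eM/i)$, so that $y\ge\max(l,\log M)$. The unit sphere of $\mathbf C^l$ has a $\frac12$-net with at most $25^l\le e^{4y}$ points. For a large $\Lambda_0(K,\gamma)$, every set $H$ of $l$ indices therefore satisfies
$$\Pr(\|\xi_H\|_2^2>\Lambda_0y)\le e^{-8y}.$$
If $|\xi|_{(i)}^2>\Lambda_0\log(eM/i)$, at least $\binom il$ sets $H$ have $\|\xi_H\|_2^2>\Lambda_0y$. By Markov's inequality, this has probability at most
$$\binom Ml\binom il^{-1}e^{-8y}\le e^{-7y}\le M^{-7}.$$
So, outside an event of probability $M^{-6}$, we have $\|\xi_I\|_2^2\le2\Lambda_0\,\mathrm{pen}(|I|)$ for all $I$. Take $\Lambda\ge8\Lambda_0$ and put
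$$\Xi=\max_I\big(\|\xi_I\|_2^2-\tfrac\Lambda4\mathrm{pen}(|I|)\big)\ge0 .$$
Since $E\|\xi\|_2^4\lesssim M^2$, the Cauchy–Schwarz inequality gives $E\Xi\lesssim M^{-2}$.

For any $I$, the definition of $\hat I$ implies
$$\|\hat\alpha-\alpha\|^2+\tfrac\Lambda T\mathrm{pen}(|\hat I|)\le\|\alpha_{I^c}\|^2+\tfrac\Lambda T\mathrm{pen}(|I|)+\tfrac2{\sqrt T}|\langle\xi,\hat\alpha-\alpha_I\rangle| .$$
The last term is at most $\frac4T\|\xi_{I\cup\hat I}\|^2+\frac12\|\hat\alpha-\alpha\|^2+\frac12\|\alpha_{I^c}\|^2$. Consequently
$$\|\hat\alpha-\alpha\|^2\le3\|\alpha_{I^c}\|^2+\tfrac{4\Lambda}T\mathrm{pen}(|I|)+\tfrac{16}T\Xi .\qquad∎$$

### 3.2 Proof of the upper bounds

Since $g$ is bounded, $\|\alpha_j\|_\infty\lesssim2^{-j}$. Together with (1), this gives
$$\|\alpha_j\|_2^2\lesssim2^{-js\tilde p}.\tag{5}$$
Let $g_T$ be the part of $g$ with lags $d(u)\le T/2$. By (5), $\|g-g_T\|_2^2\lesssim T^{-s\tilde p}$.

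Lemma 2 with $M=1$ and a union bound show that $g_T\in\mathcal C$ with probability at least $1-T^{-2}$. On the complementary event the loss is at most $4K_3^2$. When $g_T\in\mathcal C$, the projection property and the inequality $\|b\|_2^2\le\|b\|_1\|b\|_\infty$ give
$$\|\hat g_T-g_T\|_2^2\le\min\big\{\|\hat g^W-g_T\|_2^2,\ 4K_3\Lambda\sqrt{\log T/T}\big\}.$$
This proves the upper bounds for $s<1$ and for $s=p=1$.

In the other cases $s\ge1$ and $s'>0$, and it remains to bound the risk of $\hat g^W$. Let $\mathcal R_j$ be its risk at level $j$. Sum Lemma 3 over the diagonals, choosing the $x$ largest coefficients of each orientation. By the concavity of pen and (1),
$$\mathcal R_j\lesssim2^{-2js'}(x+1)^{1-2/\tilde p}+\frac xT\log\frac{e4^j}x+\frac{2^{-j}}T,$$
and the first term is absent if $x=4^j$.

Define $j_0$ by $2^{j_0}\le T^{1/(2s+2)}<2^{j_0+1}$. For $j\le j_0$ take $x=4^j$. These levels contribute $O(T^{-s/(s+1)})$ in total. For $j=j_0+i$ take $x=\lfloor4^{j_0}2^{-is'}\rfloor$, which gives
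$$\mathcal R_{j_0+i}\lesssim T^{-s/(s+1)}(1+i)2^{-is'}+T^{-1}2^{-j_0-i}.\tag{6}$$
By (5), the discarded levels contribute $O(T^{-s\tilde p/2})$, and $s\tilde p/2\ge s/(s+1)$. Summation completes the proof. ∎

### 3.3 Proof of the lower bounds

**Lemma 4.** *Let $(Z_t,Z'_t,Z''_t)$ be i.i.d. centered Gaussian vectors whose components have variance one. Let $\theta$ be real and finitely supported off $\{u_1=u_2\}$. Fix $0<B'<B$ and put*
$$X_t=\sqrt{B'}\Big(Z_t+\sum_u\theta(u)Z'_{t+u_1}Z''_{t+u_2}\Big).\tag{7}$$
*If $\|\theta\|_1$ is below a constant depending only on $(K,B,B')$, then Assumption 1 holds and $f\le B$.*

*Proof.* Expand a cumulant of order $k$ by Wick's formula. A connected diagram is either a path with two linear ends or a cycle of quadratic terms. There are at most $k!\,2^{k-3}$ paths and $(k-1)!\,2^{k-1}$ cycles. Once the lags $u$ and one time are fixed, a diagram determines all the times.

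Hence $\|r\|_1\le B'(1+2\|\theta\|_1^2)$. For $k\ge3$ and $\|\theta\|_1\le1$, the cumulant sum is at most
$$k!\,(2\sqrt{B'})^k\|\theta\|_1^{k-2}\le k!\,\big(2\sqrt{B'}\,\|\theta\|_1^{1/3}\big)^k.\qquad∎$$

Take three independent standard Gaussian white noises $Z^0,Z',Z''$, and let $Z=(Z^0+Z'+Z'')/\sqrt3$. Let $\theta$ be supported in $\{0<u_1<u_2\}$, and put $\Theta=\sum\theta(u)e_u$.

In a third moment of (7), terms with two quadratic factors have odd degree, and terms with three are odd in $Z'$. Therefore $c=2B'^{3/2}\bar\theta$ exactly. The six images of the support are disjoint, so
$$\|g_\theta-g_{\theta'}\|_2\asymp\|\theta-\theta'\|_2,\qquad\|g_\theta\|_p\lesssim\|\Theta\|_p .$$
Conditioning on $Z'$ and $Z''$ bounds the Kullback divergence between the laws of the samples by $\frac32T\|\theta-\theta'\|_2^2$.

Below, $\epsilon$ is a small constant and $\phi_{j,k}$ are the periodized Meyer scaling functions. We use the lemmas of Assouad and Fano [13, Chapter 2].

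*Case $s\ge1$.* Let $M=2^{j_0}$ and
$$\Theta=\epsilon T^{-1/2}e_{(M,3M)}\sum_k\omega_k\phi_{j_0,k},\qquad\omega_k=\omega_{-k}\in\{0,1\}.$$
Then $\theta$ is real and has the required support. Moreover,
$$\|\theta\|_1\lesssim\epsilon M^2T^{-1/2}\le\epsilon,\qquad M^s\|\Theta\|_\infty\lesssim\epsilon M^{s+1}T^{-1/2}\le\epsilon .$$
So the signals belong to $\mathcal P$. There are at least $M^2/2$ free bits, acting in orthogonal directions, and changing one costs a divergence of at most $3\epsilon^2$. Assouad's lemma gives $R_T\gtrsim M^2/T\asymp T^{-s/(s+1)}$.

*Case $s<1$.* Choose $\frac14<\zeta<\frac1{4s}$, and put $M=\lfloor T^\zeta\rfloor$ and $N=\lfloor\sqrt{T/\log T}\rfloor$. By [14, Lemma 4.10], the set $\{1,\dots,M\}\times\{M+1,\dots,2M\}$ has a family of $N$-subsets with pairwise symmetric differences at least $N/2$ and log-cardinality $\gtrsim N\log(M^2/N)\gtrsim N\log T$.

On each subset put $\theta(u)=\pm\epsilon/N$. The Salem–Zygmund bound for random signs (Hoeffding's inequality on a polynomially fine grid) provides signs with $\|\Theta\|_\infty\lesssim\sqrt{\log T/N}$. Then $\|\theta\|_1=\epsilon$ and $M^s\|\Theta\|_\infty\to0$. The squared separations are $\gtrsim\epsilon^2/N$, and the divergences are $\lesssim\epsilon^2T/N\asymp\epsilon^2N\log T$. Fano's lemma gives $R_T\gtrsim1/N$.

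*Case $s\tilde p<1/2$.* For $p\ge2$ take $\Theta=\epsilon T^{-s}e_{(2T,4T)}$. For $p<2$ take $\Theta=\epsilon2^{-j}e_{(2T,4T)}\phi_{j,0}$, with $4^j\asymp T^{sp}$. In both cases
$$\|\theta\|_1\lesssim\epsilon,\qquad T^s\|\Theta\|_p\lesssim\epsilon,\qquad\|\theta\|_2^2\asymp\epsilon^2T^{-s\tilde p}.$$
All the lags satisfy $u_1>T$. Changing the sign of $Z'_t$ for $t>T$ shows that $\theta$ and $-\theta$ give the same law to the sample. Hence $R_T\gtrsim T^{-s\tilde p}$. This proves Theorem 1. ∎

## 4 Further improvement: the exact constant

Let $\mathcal F=W_{m,p}(C)$, with $m\ge2$ and $1\le p<\infty$. Put
$$\mathcal E(h)=\tfrac13\big(|\partial_1^mh|^p+|\partial_2^mh|^p+|(\partial_1-\partial_2)^mh|^p\big).$$
Let $\dot W$ be circular complex Gaussian white noise on the plane, with $E|\langle\dot W,\varphi\rangle|^2=\|\varphi\|_2^2$. Squares are open and parallel to the axes.

A *prior on a square* $\Omega$ is a finitely supported probability $\pi$ on the complex space $C_c^\infty(\Omega)$. Let $\mathcal B(\pi)$ be the Bayes risk, in squared $L^2$ norm, of estimating $v\sim\pi$ from $v+\dot W$. Define
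$$\kappa_{m,p}=\sup_{\Omega,\pi}\Big\{\frac{\mathcal B(\pi)}{|\Omega|}:\ E_\pi\!\int\mathcal E(v)\le|\Omega|\Big\}.$$

**Theorem 2.** *For every integer $m\ge2$ and every $1\le p<\infty$, we have $0<\kappa_{m,p}<\infty$ and*
$$\lim_{T\to\infty}T^{m/(m+1)}R_T=\kappa_{m,p}\,(C/2)^{2/(m+1)}B^{3m/(m+1)}.$$

For the class of [1], with no separate condition on $f$, take $B=K_2$.

The proof combines the minimax Bayes method [7, 8] with the cut-off and gluing technique of homogenization [15]. It also uses the splitting of a white-noise observation into independent copies [16].

Write $\kappa=\kappa_{m,p}$. A small two-point prior shows that $\kappa>0$. Given $B',C'>0$, rescale by
$$n=\Big\lceil\Big(\frac{C'^2T}{4B'^3}\Big)^{1/(2m+2)}\Big\rceil,\qquad h(x)=\frac1n\sqrt{\frac T{B'^3}}\;g(x/n).$$
The function $h$ is $n$-periodic, and $n\lesssim T^{1/6}$. Write $\langle F\rangle=n^{-2}\int_{[0,n]^2}F$.

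The symmetries permute the three directions in $\mathcal E$, up to sign. Thus $g\in W_{m,p}(C)$ means $\|g\|_p+2\|\partial_1^mg\|_p\le C$, and
$$\langle\mathcal E(h)\rangle=(1-o(1))\big(2\|\partial_1^mg\|_p/C'\big)^p,$$
where the factor $1-o(1)$ is at most one. The losses are related by
$$\|\hat g-g\|_2^2=(1+o(1))\,(C'/2)^{2/(m+1)}(B'^3/T)^{m/(m+1)}\,\langle|\hat h-h|^2\rangle.\tag{8}$$
Fundamental triangles are now dilated by $n$. We put $\bar p=\max(p,2)$, $\epsilon=1/(2\bar p(m+3))$ and $M=\lfloor n^{1+\epsilon}\rfloor$.

### 4.1 The lower bound

Take $B'<B$, $C'<C$, and a prior $\pi$ on a square $\Omega$ that is admissible in the definition of $\kappa$. Since $\mathcal B$ is concave and unchanged by $v\mapsto-v$, we may assume that $\pi$ is symmetric.

Place $N\sim n^2/(12|\Omega|)$ disjoint translates of $\Omega$ in one fundamental triangle. Put independent draws $\omega=(v_1,\dots,v_N)$ from $\pi$ on them, and extend by the twelve symmetries. This defines $h_\omega$, and hence $g_\omega=\sum c_\omega(u)e_u$, with $c_\omega$ real and symmetric.

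Derivatives of $g_\omega$ of order $k\ge0$ are $O(n^{k-m})$. By the law of large numbers, $2\|\partial_1^mg_\omega\|_p\le C'+o_P(1)$.

Use (7) with $Z=Z'=Z''$ and
$$\theta(u)=B'^{-3/2}c_\omega(u)\,\mathbf 1\{-M\le u_2<u_1<0\}.$$
We have $\|\theta\|_1\lesssim M\|g_\omega\|_2\lesssim n^{1+\epsilon-m}\to0$, so Lemma 4 applies.

**The signal has nearly the required bispectrum.** Let $g'_\omega$ be its bispectrum. The part of its third cumulant that is linear in $\theta$ equals $c_\omega(u)$ when $d(u)\le M$ and $0,u_1,u_2$ are distinct, and is zero otherwise. The quadratic part vanishes. So $g'_\omega-g_\omega$ has three components.

1. The lags with $d(u)>M$. By the derivative bounds, this component and its derivatives of order at most $m$ decay faster than any power of $n$.
2. The $O(M)$ remaining lags for which two times coincide. Each $c_\omega(u)$ is a sum of $N$ independent centered terms of size $O(n^{-m-2})$, so $Ec_\omega(u)^2\lesssim n^{-2m-2}$. By the Hausdorff–Young inequality, the expected $L^{\bar p}$ norm is $\lesssim M^{1-1/\bar p}n^{-m-1}=o(M^{-m})$.
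3. The cubic part. It has degree $O(M)$ and supremum $O(\|\theta\|_1^3)=o(M^{-m})$, because $m\ge2$.

Bernstein's inequality now shows that, in prior probability,
$$n^m\|g'_\omega-g_\omega\|_{\bar p}+\|\partial_1^m(g'_\omega-g_\omega)\|_{\bar p}\to0 .$$
Hence the signal belongs to $\mathcal P$ with prior probability tending to one.

All the $g_\omega$ and $g'_\omega$ lie in an $L^2$ ball of radius $O(n^{-m})$, onto which any estimator may be projected. Therefore $R_T$ is at least the Bayes risk for estimating $g_\omega$, minus $o(n^{-2m})$.

**The experiment in one cell.** Fix $i$. Reveal all the $v_l$ with $l\ne i$, and all the $Z_t$ with $t\le0$. Let $\theta$ correspond to $v_i=0$, and $\theta'=\theta+\Delta_v$ to $v_i=v$.

The coefficients $\Delta_v(u)$ are $O(T^{-1/2}/n)$, so the lags with coincident times are negligible. There are twelve images of the cell and six orderings of the times. Parseval's identity thus gives
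$$T\langle\Delta_v,\Delta_{v'}\rangle\to2\,\mathrm{Re}\langle v,v'\rangle.\tag{9}$$

Write $Q_t(\theta,Z)=\sum\theta(u)Z_{t+u_1}Z_{t+u_2}$. Given the past, the map from innovations to $X/\sqrt{B'}$ is triangular with unit Jacobian. Under $\theta$, the log-likelihood ratio is therefore $\sum_{t=1}^T(Z_tD_t-D_t^2/2)$. Here $D$ is predictable, $D_t=0$ for $t\le0$, and
$$D_t=Q_t(\theta',Z-D)-Q_t(\theta,Z).$$

Put $q_t=Q_t(\Delta_v,Z)$. With probability tending to one, $|Z_t|\le\log T$ for $-M\le t\le T$. On this event, induction gives $|D_t|\le1$, since $(\|\theta\|_1+\|\theta'\|_1)\log^2T\to0$. Young's inequality then gives, in $\ell^2\{1,\dots,T\}$,
$$\|D-q\|_2\le2\|\theta'\|_1(1+\log T)\|D\|_2=o(1)\|D\|_2 .$$
As $E\|q\|_2^2=T\|\Delta_v\|_2^2=O(1)$, we obtain $\|D-q\|_2\to0$ in probability. Stop the martingale $\sum Z_t(D_t-q_t)$ before its conditional variance exceeds a small level. This shows that it also tends to zero in probability.

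The $q_t$ are $M$-dependent, and $Eq_t^4\lesssim T^{-2}$ by Gaussian hypercontractivity. Hence $\sum q_t^2=T\|\Delta_v\|_2^2+o_P(1)$, and Lyapunov's condition holds. Apply the martingale central limit theorem to linear combinations of the $\Delta_v$, and use (9). The likelihood ratios $L_v$ converge jointly in law to
$$\exp\big(2\,\mathrm{Re}\langle\dot W,v\rangle-\|v\|_2^2\big),$$
along any sequence of cells and revealed values $v_l$. These are the likelihood ratios of the observation $v+\dot W$.

The Bayes risk for $v_i$ equals $E\min_x\sum_v\pi(v)L_v\|x-v\|_2^2$, the expectation of a nonnegative continuous function of $(L_v)$. By Fatou's lemma it is at least $\mathcal B(\pi)-o(1)$, uniformly.

Summing over the $12N$ squares, the Bayes risk for the loss $\langle|\hat h-h_\omega|^2\rangle$ is at least $\mathcal B(\pi)/|\Omega|-o(1)$. Use (8), optimize over $\pi$, and let $B'\uparrow B$ and $C'\uparrow C$. This proves the lower bound. Together with Theorem 1, it shows that $\kappa<\infty$. ∎

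### 4.2 Local reduction to white noise

From now on $C'=C$ and $B'>B$, so that $\langle\mathcal E(h)\rangle\le1$. Put $\sigma_0^2=(B/B')^3$ and fix $\sigma_0<\sigma<1$.

**Lemma 5.** *Fix squares $\Omega,\Omega^+$ with $\overline\Omega\subset\Omega^+$, and numbers $A,\eta>0$. Let $T$ be large, and let $z+\Omega^+$ lie in a fundamental triangle. There is a randomized statistic whose law is within $\eta$, in total variation, of the law of $h+\sigma\dot W$ on $z+\Omega$. This holds uniformly in $z$ and over the signals of $\mathcal P$ with $\int_{z+\Omega^+}\mathcal E(h)\le A$.*

*Proof.* **Step 1: one test function.** Fix $\varphi\in C_c^\infty(\Omega^+)$ and write $\varphi_z=\varphi(\cdot-z)$. Let $\tilde h$ be the rescaling of $\sum_{d(u)\le M}\hat c(u)e_u$. Put
$$a_\varphi(u)=\frac1n\int e_u(x/n)\overline{\varphi_z(x)}\,dx,\qquad a=\mathrm{Re}\,a_\varphi\,\mathbf 1\{d(u)\le M\}.$$
For every $k$ we have $|a_\varphi(u)|\lesssim n^{-1}(1+|u|/n)^{-k}$. Hence the truncation is negligible, $\|a\|_*\lesssim1$, and
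$$\mathrm{Re}\langle\tilde h-h,\varphi_z\rangle=B'^{-3/2}S(a)+o(1).$$
Lemma 1 applies with side $2M+1$ and amplitude $O(n^\epsilon)$. The cumulants of each order $k\ge3$, and the remainder in (3), tend to zero.

In $\ell(a)$, replace each $\bar X_{u,i}$ by the sample mean. The error is $O(\sqrt{M/T})$ in $L^2$. What remains is a combination of the sums of $a$ along the lines defining $\|a\|_*$. The corresponding sums of $a_\varphi$ are zero, because the fundamental triangles miss the lines $\lambda_1=0$, $\lambda_2=0$ and $\lambda_1+\lambda_2=0$. So $E\ell(a)^2\to0$.

The twelve images of the support of $\varphi_z$ are disjoint, which gives $\|\bar a\|_2^2=\|\varphi\|_2^2/12+o(1)$. By (3) and (4),
$$\mathrm{Var}\,S(a)=V_r(a)+o(1)\le\tfrac12B^3\|\varphi\|_2^2+o(1).\tag{10}$$

**Step 2: estimating the variance.** Let $\tilde r(t)=T^{-1}\sum_{l=1}^{T-|t|}X_lX_{l+|t|}$. The count in Lemma 1, with two columns and a single lag, gives $\mathrm{cum}_k\tilde r(t)=O(T^{1-k})$ uniformly in $t$. Twelfth moments and a union bound show that, with probability tending to one,
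$$\max_{|t|<T}\big|\tilde r(t)-(1-|t|/T)r(t)\big|\le T^{-2/5}.$$
Let $\hat r$ minimize the left side, in place of $r$, among even sequences of $\ell^1$ norm at most $K_2$. On the same event, $(T-|t|)|\hat r(t)-r(t)|\le2T^{3/5}$.

Expand $V_{\hat r}(a)-V_r(a)$ by changing one covariance factor at a time. The entries of $\mathbf a$ are $O(n^{-1}T^{-1/2})$. Fix the lags of the two other factors. The lag $t$ of the changed factor then has $O(M)$ possible values. Its two times have $T-|t|$ positions, and the remaining times have $O(M^2)$ positions. Summing over the two fixed lags,
$$|V_{\hat r}(a)-V_r(a)|\lesssim M^3n^{-2}T^{-2/5}\to0 .$$

**Step 3: finitely many test functions.** Take orthonormal $\varphi^1,\dots,\varphi^k\in C_c^\infty(\Omega^+)$. Consider the vector of real and imaginary parts of $\langle\tilde h-h,\varphi^i_z\rangle$. By (10), its covariance satisfies $\Sigma\le(\sigma_0^2/2+o(1))I$. By Step 2 and polarization, $\Sigma$ has a consistent estimator $\hat\Sigma$.

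Choose $\sigma_0<\sigma_1<\sigma$. Add $(\frac12\sigma_1^2I-\hat\Sigma)_+^{1/2}$ times an independent standard Gaussian vector. Along any sequence of signals and positions, pass to a subsequence on which $\Sigma$ converges. The method of moments and Slutsky's lemma give weak convergence to $N(0,\frac12\sigma_1^2I)$.

Add a further independent $N(0,\frac12(\sigma^2-\sigma_1^2)I)$ vector. By Scheffé's lemma, the convergence now holds in total variation. We have thus simulated the variables $\langle h+\sigma\dot W,\varphi_z^i\rangle$ with uniform error $o(1)$.

**Step 4: the whole square.** Translate so that $z=0$. Take $w\in C_c^\infty(\Omega^+)$ with $0\le w\le1$ and $w=1$ on $\Omega$. Let $\Pi$ be the orthogonal projection in $L^2(w\,dx)$ onto the polynomials of degree at most $D$.

This projection uses finitely many test functions in $C_c^\infty(\Omega^+)$. It is also a contraction from $L^2(\mathbf R^2)$ to $L^2(\Omega)$. So Step 3 simulates $\Pi(h+\sigma\dot W)$. Adding independent Gaussian noise of covariance $\sigma^2(I-\Pi\Pi^*)$ gives $\Pi h+\sigma\dot W$ on $\Omega$. Its total variation distance from $h+\sigma\dot W$ is $O(\|h-\Pi h\|_{L^2(\Omega)})$.

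We now use the compact anisotropic Sobolev embedding [17]. For $m\ge2$ and $p\ge1$, a set of functions with $\partial_1^mh$ and $\partial_2^mh$ bounded in $L^p(\Omega^+)$ is relatively compact in $L^2(\Omega^+)$, modulo polynomials of degree less than $m$ in each variable. Hence the last distance is uniformly small for large $D$. ∎

### 4.3 A local rule in white noise

Lemma 5 transfers only rules that use a bounded region. The next lemma shows that such rules suffice.

**Lemma 6.** *For $\tau,\eta>0$ there are a square $\Omega$ and a randomized estimator $\check h$ based on $Y=h+\sigma\dot W$ with the following properties. For each $z\in\mathbf Z^2$, its values on $z+[0,1]^2$ depend on $Y$ only through $z+\Omega$. For every integer $n$ and every $n$-periodic $h$ with $\langle\mathcal E(h)\rangle\le1$,*
$$\big\langle E\min(|\check h-h|^2,\tau^2)\big\rangle\le\kappa+\eta .$$

*Proof.* Put $\vartheta=2/(p(m+1))<1$ and $\mu=\kappa\vartheta$. The dilation $v\mapsto t\,v(t\,\cdot)$ preserves the Bayes risk. It divides areas by $t^2$ and multiplies the average of $\mathcal E$ over the square by $t^{p(m+1)}$.

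So a prior on any square $\Omega'$, with $E_\pi\int\mathcal E(v)=a|\Omega'|$, satisfies $\mathcal B(\pi)\le\kappa a^\vartheta|\Omega'|$. By concavity,
$$\mathcal B(\pi)-\mu E_\pi\!\int\mathcal E(v)\le(\kappa-\mu)|\Omega'|.\tag{11}$$

**A preliminary fit.** Using an auxiliary white noise $\dot W'$, form
$$Y_1=Y-\sigma^2(1-\sigma^2)^{-1/2}\dot W',\qquad Y_2=Y+(1-\sigma^2)^{1/2}\dot W'.$$
These are independent white-noise observations of $h$, and $Y_2$ has unit noise level. Let $k$ be the tensor square of a smooth compactly supported kernel with integral one and vanishing moments of orders $1,\dots,m-1$.

We round $k*Y_1$ to avoid questions of measurability. Take a smooth partition of unity $\chi_0(\cdot-z)$, $z\in\mathbf Z^2$, with $\chi_0$ compactly supported. Let $P_z$ be the first polynomial, in a fixed list of those with complex rational coefficients, that is within distance one of $(k*Y_1)(z+\cdot)$ in $C^m(\mathrm{supp}\,\chi_0)$. Put
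$$b=\sum_z(\chi_0P_z)(\cdot-z).$$
Then $b$ is smooth and depends locally on $Y_1$. On each bounded set it has countably many possible restrictions, and $\|b-k*Y_1\|_{C^m}\lesssim1$.

With $\partial$ ranging over $\partial_1$, $\partial_2$ and $\partial_1-\partial_2$, define
$$G=\mathcal E(h)+\sum_\partial\sum_{i=0}^m|\partial^i(h-b)|^p .$$
We claim that $\langle EG\rangle\lesssim1$, uniformly in $h$ and $n$. The noise and the rounding contribute bounded moments. For $h-k*h$, the case $i=0$ follows from Taylor's formula in each variable, and the case $i=m$ from Young's inequality. The intermediate orders follow from the Landau–Kolmogorov inequality in the direction $\partial$.

**The cell problems.** Divide the plane into cells $U$ of integer side $L$, with an independent uniform integer shift of the grid. Conditionally on $Y_1$ and the grid, put
$$V_U=\sup_{\pi\text{ on }U}\Big\{\mathcal B(\pi)-\mu E_\pi\!\int_U\mathcal E(b+v)\Big\}.$$

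Let $\Omega_R$ be a square of side $R$ made of cells. Let $\chi_R$ be a smooth cut-off equal to one on $\Omega_R$ and supported within distance one of it, with derivatives bounded independently of $R$. Apply (11) to the prior $\chi_Rb+\sum_Uv_U$, where the $v_U$ are independent. Its Bayes risk is the sum of those of the cells. Optimizing each cell prior gives
$$\sum_{U\subset\Omega_R}V_U\le(\kappa-\mu)(R+2)^2+\mu\int_{\mathbf R^2\setminus\Omega_R}\mathcal E(\chi_Rb).\tag{12}$$
For fixed $h$, the last integral has expectation $O(R)$. Since $V_U\ge-\mu\int_U\mathcal E(b)$, every $V_U$ is finite and integrable.

There is an estimator $\delta_U$ such that, for all $v\in C_c^\infty(U)$,
$$E\|\delta_U(v+\dot W)-v\|_{L^2(U)}^2\le V_U+\mu\int_U\mathcal E(b+v).\tag{13}$$
Indeed, for finitely many $v$, and up to an arbitrarily small error, this is the minimax theorem. Regard estimators as elements of the Hilbert space of $L^2(U)$-valued functions that are square integrable under $v=0$. Each constraint defines a convex set. This set is closed by Fatou's lemma, because the observation laws are equivalent, and it is bounded for $v=0$. Weak compactness gives (13).

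The risk is lower semicontinuous in $v\in L^2$. By mollification, (13) therefore extends to all $v\in L^2$ with compact support in $U$ and $\int\mathcal E(v)<\infty$. We choose $\delta_U$ in the same way in every cell, as a function of the restriction of $b$.

**The rule.** Let $F_U$ be the frame of width one inside $U$. Take $\chi\in C_c^\infty(U)$ with $0\le\chi\le1$, equal to one off $F_U$, and with derivatives bounded independently of $L$. With a further independent white noise $\dot W''$, define on $U$
$$\check h=b+\delta_U\big(\chi(Y_2-b)+\sqrt{1-\chi^2}\,\dot W''\big).$$
Conditionally on $Y_1$ and the grid, the argument of $\delta_U$ is a unit white-noise observation of $v=\chi(h-b)$. Off $F_U$ we have $b+v=h$. On $F_U$, Leibniz's rule gives $\mathcal E(b+v)\lesssim G$. By (13), the conditional expectation of $\int_U\min(|\check h-h|^2,\tau^2)$ is at most
$$V_U+\mu\int_U\mathcal E(h)+O(1)\int_{F_U}(\tau^2+G).$$

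A given point lies in a frame with probability at most $4/L$, independently of $G$. Sum over the cells of $\Omega_R$, take expectations, and use (12). The construction commutes in law with integer translations, so its risk function is $n$-periodic. Dividing by $R^2$ and letting $R\to\infty$ gives
$$\big\langle E\min(|\check h-h|^2,\tau^2)\big\rangle\le(\kappa-\mu)+\mu+O\big((1+\tau^2)/L\big).$$
Choose $L$ large. The rule is local by construction. ∎

### 4.4 The upper bound

It remains to control large errors, and we do so with wavelet thresholding. Fix $\eta>0$. Modify $\hat g^W$ by keeping all the coefficients up to level $j_0+i_0$. Let $\hat h_0$ be its rescaling. Write $\hat h_0-h=H_1+H_2$, where $H_1$ contains the constant and the levels up to $j_0+i_0$.

By (5) and (6), $\langle E|H_2|^2\rangle\le\eta$ for large $i_0$ and $T$. The discarded levels are negligible here because $m\ge2$.

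Meyer projection kernels are uniformly bounded in $L^1$. Hence $H_1(x)=B'^{-3/2}n^{-1}S(a)$ for a bounded array $a$ supported in $|u|\lesssim2^{i_0}n$. By (2) with $k=2$ and $k=4$, $E|H_1(x)|^4$ is bounded by a constant depending on $i_0$. We may therefore fix $\tau$ such that
$$\big\langle E|\hat h_0-h|^2\mathbf 1\{|\hat h_0-h|>\tau/2\}\big\rangle\le4\eta+64\tau^{-2}\langle E|H_1|^4\rangle\le5\eta.\tag{14}$$

Take $\Omega$ and the rule of Lemma 6, and fix $\Omega^+$ as in Lemma 5. On each unit square $z+[0,1]^2$ for which $z+\Omega^+$ lies in a fundamental triangle, apply the rule to the statistic of Lemma 5. Use zero on the other unit squares. Call the result $\check h$.

The squares of the second kind form a fraction $O(1/n)$. By Markov's inequality, those with $\int_{z+\Omega^+}\mathcal E(h)>A$ form a fraction $O(1/A)$. Choose $A$ large and the total variation error small. Since the truncated loss is bounded by $\tau^2$, we get, uniformly over $\mathcal P$,
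$$\big\langle E\min(|\check h-h|^2,\tau^2)\big\rangle\le\kappa+2\eta .$$

Finally, let $\hat h(x)$ be the projection of $\check h(x)$ onto the disc of radius $\tau/2$ centered at $\hat h_0(x)$. If the disc contains $h(x)$, the squared error is at most $\min(|\check h-h|^2,\tau^2)$. Otherwise it is at most $4|\hat h_0-h|^2$. By (14),
$$\langle E|\hat h-h|^2\rangle\le\kappa+22\eta .$$
Averaging over the auxiliary randomness does not increase the risk. Use (8), and let $\eta\downarrow0$ and $B'\downarrow B$. This proves Theorem 2. ∎

## 5 Example and remaining cases

The signal simulated in [1] is a stable ARMA filter applied to $\varepsilon_t^2-1$, where $\varepsilon$ is standard Gaussian white noise. This input has cumulants $2^{k-1}(k-1)!$. Assumption 1 therefore holds with $\gamma=0$ and $K$ equal to twice the $\ell^1$ norm of the impulse response. The bispectrum is smooth, so Theorem 1 shows that the single estimator $\hat g_T$ has risk $O(T^{-1+\eta})$ for every $\eta>0$. We report no numerical experiments.

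Theorem 1 leaves a factor $\sqrt{\log T}$ undecided at $s=p=1$. Theorem 2 does not cover $m=1$ or $p=\infty$. Its estimator depends on $(m,p,C,B)$ and on the cumulant bounds, and it uses an existence argument in each cell. We give no closed form for $\kappa_{m,p}$.
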